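# On the Number of Feedback Rounds Needed to Attain the Reliability Function of a Multiple-Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that no fixed number of feedback rounds attains the variable-length reliability function of every two-user discrete memoryless multiple-access channel (MAC). This holds even among channels that have positive transition probabilities and gain no capacity from feedback. For each $\gamma>0$, we construct such a channel and an interior rate pair at which the best exponent with $k$ rounds per transmitter is a fraction $k/(k+1)\pm\gamma$ of the reliability function, for all $k\ge1$. The example belongs to a family whose $k$-round exponent we determine at all interior rates, in the limit of low noise and large alphabets. We also show that, for every $K$, there is a channel with alphabets of sizes 8, 4 and 20 on which the first $K$ exponents are strictly increasing at some rate pair.

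## I. Introduction

For a point-to-point channel with noiseless feedback, Burnashev [1] proved that the best error exponent of variable-length codes (VLCs) is $D(1-R/C)$. Here $C$ is the capacity and $D$ is the largest relative entropy between two rows of the channel. Yamamoto and Itoh [2] attained this exponent with a data phase followed by a confirmation phase. Apart from rare retransmissions, their transmitter reads the feedback once. The converse of Berlin et al. [3] has the same two-phase structure.

Heidari, Anastasopoulos and Pradhan [4] carried these ideas over to the MAC. Their two-phase scheme achieves
$$E^{\rm lb}=D_l\left(1-\frac{\|R\|}{C(\theta_R)}\right),$$
where $C(\theta_R)$ is the distance from the origin to the capacity boundary in the direction of $R=(R_1,R_2)$. One case of their converse is
$$E^{\rm ub}=D_1\left(1-\frac{R_1}{C_1}\right),$$
where $C_1$ and $D_1$ are the largest capacity and relative entropy available to user 1 when the input of user 2 is fixed. The constants satisfy $D_l\le D_1$. In [5], the same authors showed that two phases can be suboptimal, and added a third in which one user confirms while the other sends data. This raises the question of whether three phases, or any fixed number, always suffice.

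In this paper, we count how often a transmitter reads the feedback, and show that no fixed number suffices. Let $E_k$ be the best exponent with $k$ such rounds per transmitter, and let $E$ be the reliability function. With feedback-free data codes, which lose no rate on our channels, the scheme of [4] uses one round and that of [5] uses at most two. For every $\gamma>0$, we find a channel and a rate pair with
$$\left|\frac{E_k}{E}-\frac{k}{k+1}\right|\le\gamma\qquad\text{for all }k\ge1. \tag{1}$$
At the same rate pair, $E^{\rm lb}\le\gamma E$ and $E\ge(1-\gamma)E^{\rm ub}$. Thus the converse of [4] is nearly exact there, while one-round and two-round codes reach only about one half and two thirds of it. A second result separates any prescribed number of rounds with fixed alphabets. The channels depend on $\gamma$ or on the prescribed number. We do not exhibit a single channel that needs infinitely many rounds.

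The mechanism is as follows. User 2 fills a shared additive link with data, so the receiver learns the message of user 1 only gradually, through a private link. A wrong candidate for that message can be rejected in two ways. If it is ruled out early, its transmitter has a long time to send an alarm. If it is ruled out late, it belongs to a small list, whose codewords on the shared link can be far apart. A transmitter cannot start the alarm before its next feedback round, and this delay lowers the exponent.

Signaling only upon an error goes back to Kudryashov [6], and Nakiboğlu et al. [7] use it over several phases for unequal error protection. Chen, Yavas and Kostina [8] study point-to-point VLCs with few feedback instants. Gupta, Guruswami and Zhang [9] show that boundedly many rounds cannot give optimal resilience to adversarial errors. Our lower bound combines the retransmission argument of [2] with Gilbert–Varshamov codes. The schedule in Appendix B is analogous to the grids used for batched bandits [10].

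Section II gives the definitions and the channels. Sections III and IV bound $E_k$ from below and above. Section V evaluates the bounds and proves the two separations, and Section VI concludes.

## II. Problem Formulation and Definitions

As in [4], a VLC has independent uniform messages $W_i\in\{1,\dots,M_i\}$, deterministic encoders, a stopping time $T$ of the output process, and a decision based on $Y^T$. The probability that the decision differs from $(W_1,W_2)$ is $P_e$.

**Definition 1.** The *feedback rounds* of transmitter $i$ are stopping times $\tau_{i,1}\le\tau_{i,2}\le\cdots$ of the output process. Its input at time $t$ is $e_{i,t}(W_i,Y^s)$, where $s$ is its latest round strictly before $t$, or $s=0$ if there is none. The function $e_{i,t}$ is defined on all output strings shorter than $t$.

The choice $\tau_{i,j}=j$ gives unrestricted feedback.

**Definition 2.** Consider sequences of VLCs with $\mathbb E[T]\to\infty$, $P_e\to0$ and $\liminf(\log M_i)/\mathbb E[T]\ge R_i$. The reliability function $E=E_\infty$ is the supremum of $\liminf(-\log P_e)/\mathbb E[T]$ over these sequences. For $k\ge1$, the *$k$-round exponent* $E_k$ is the same supremum under the further condition
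$$P(\tau_{i,k+1}<T)\to0,\qquad i=1,2.$$

Each round reveals the entire past output, and its time may be chosen adaptively. Unlimited feedback is allowed on events of vanishing probability, such as retransmissions.

### A. A Family of MACs and Its Capacity Region

A noise variable on a finite group has *cost* $\lambda$ if each nonzero value is $2^{-\lambda}$ times as likely as zero. Fix a prime $q$, an integer $\kappa\ge1$ and a real $\mu>0$. Let $0<\varepsilon<1/4$ and $\Lambda=\varepsilon^{-2}$. The inputs are
$$X_1=(A,U,B_1)\in\mathbb F_q^\kappa\times\mathbb F_q\times\mathbb F_2,\qquad X_2=(V,B_2)\in\mathbb F_q\times\mathbb F_2 .$$
The channel has four links with independent noises.

| Link | Output | Noise cost |
|---|---|---|
| Private | $Y_{\rm p}=A+Z_{\rm p}$ | $\varepsilon\Lambda$ |
| Shared | $Y_{\rm s}=U+V+Z_{\rm s}$ | $\Lambda$ |
| Control 1 | $B_1+Z_1$ | $\mu\Lambda/\varepsilon$ |
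| Control 2 | $B_2+Z_2$ | $\Lambda/\varepsilon^3$ |

Independently of everything else, each time is *open* with probability $\varepsilon$. At other times, the two control outputs are replaced by one erasure symbol. All transition probabilities are positive. The shared link is the symmetric additive MAC considered in [4, Example 2].

Independent uniform inputs simultaneously maximize $I(X_1;Y|X_2)$, $I(X_2;Y|X_1)$ and $I(X_1,X_2;Y)$ over all joint input distributions. The capacity region without feedback therefore meets the cut-set bound [11], and feedback does not enlarge it.

Write $R_i=r_i\log q$. As $\varepsilon\to0$, the region converges to the closure of
$$\mathcal R=\{(r_1,r_2): r_1>0,\ 0<r_2<1,\ r_1+r_2<\kappa+1\}.$$
Each point of $\mathcal R$ is interior to the capacity region for small $\varepsilon$. For such a point, set
$$\sigma=r_1+r_2-1,\qquad \underline e_k=\liminf_{\varepsilon\to0}\frac{E_k}{\Lambda},\qquad \overline e_k=\limsup_{\varepsilon\to0}\frac{E_k}{\Lambda}.$$
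Note that $\sigma<\min\{r_1,\kappa\}$.

### B. Notational Conventions

Logarithms are binary unless a base is shown. Let $h$ be the binary entropy function and $h_q(\delta)=[h(\delta)+\delta\log(q-1)]/\log q$. For $\delta\le1-1/q$, a Hamming ball of radius $\delta n$ in $\mathbb F_q^n$ has at most $q^{nh_q(\delta)}$ words.

For $\rho\ge0$, let $\delta_{\rm GV}(\rho)\in[0,1-1/q]$ solve $h_q(\delta)=(1-\rho)^+$. The bound $h\le1$ and Pinsker's inequality give, respectively,
$$\delta_{\rm GV}(\rho)\ge1-\rho-\frac1{\log q},\qquad\text{and}\qquad \delta_{\rm GV}(\rho)\ge\frac12-\sqrt\rho\quad\text{if }q=2. \tag{2}$$
Let $\delta_{\rm LP}(\rho)=\frac12-\sqrt{x(1-x)}$, where $x\in[0,\frac12]$ solves $h(x)=\min\{\rho,1\}$.

**Fact 1.** Fix $\rho>0$ and $t\in[0,1]$. Take a list of at least $q^{\rho n}$ words over $\mathbb F_q$, with repetitions allowed, of common length $(t+o(1))n\le n$. Then two entries are at distance at most $(\psi(t,\rho)+o(1))n$, where $\psi(t,\rho)=(t-\rho)^+$. For $q=2$, the same holds with $\psi(t,\rho)=\delta_{\rm LP}(\rho)$.

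The first statement is the Singleton bound. The second is the first bound of McEliece, Rodemich, Rumsey and Welch [12], applied after padding the words to length $n$.

## III. A Lower Bound for the $k$-Round Exponent

Fix $(r_1,r_2)\in\mathcal R$, a finite $k\ge1$, and a schedule
$$\frac{r_1}{\kappa+1}<t_1\le\dots\le t_k\le t_{k+1}=1. \tag{3}$$
Put $n_j=\lfloor t_jn\rfloor$. A block has length $n'=n+\lceil\varepsilon n\rceil$. Two words are *close* if they differ in at most $\varepsilon^3n$ positions.

The message $w_1$ is a vector over $\mathbb F_q$. Two linear maps $G_{\rm p}$ and $G_{\rm s}$ encode it into words of length $n$ for the private and shared links. The message of user 2 is a word $v$ of a linear code $\mathcal V\subseteq\mathbb F_q^n$. The first $n_1$ symbols of each word of $\mathcal V$ lie in the kernel of a matrix $H_1$. These codes are chosen in Appendix A.

**Stage 1 (times $1$ to $n$).** Transmitter 2 sends $v$, with $B_2=0$. Transmitter 1 sends $G_{\rm p}w_1$ and $G_{\rm s}w_1$, starting with $B_1=0$. At time $n_j$, for $j=1,\dots,k$, it reads the feedback and performs *test $j$*. The test is passed if both of the following hold:

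- The first $n_j$ private outputs are close to the first $n_j$ symbols of $G_{\rm p}w_1$.
- The first $n_1$ symbols of $Y_{\rm s}-G_{\rm s}w_1$ are close to a word of $\ker H_1$.

After its first failed test, transmitter 1 sends $B_1=1$ for the rest of the block. If test 1 fails, it also sends $U=0$ from then on.

**Stage 2 (times $n+1$ to $n'$).** The receiver searches for a pair $(\hat w_1,\hat v)$ such that, over Stage 1, $Y_{\rm p}$ is close to $G_{\rm p}\hat w_1$ and $Y_{\rm s}$ is close to $G_{\rm s}\hat w_1+\hat v$. There will be at most one such pair. Transmitter 2 reads the feedback at time $n$. It sends $B_2=0$ if the pair exists and $\hat v=v$, and $B_2=1$ otherwise. The inputs $A,U,V$ are zero in this stage.

**Decoding.** The receiver accepts if the following hold:

- The pair exists.
- Each control link has shown at most $\varepsilon^3n$ ones.
- Every interval $I$ of the block contains at least $\varepsilon|I|-\varepsilon^3n$ open times.

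Otherwise the block is repeated from the start.

**Theorem 1.** *For every $(r_1,r_2)\in\mathcal R$ and every schedule (3),*
$$\underline e_k\ge\min\left\{\Big(\mu+1-\frac1q\Big)(1-t_1),\ \min_{\substack{1\le j\le k\\ \kappa t_j\le\sigma}}\Big[\mu(1-t_{j+1})+\delta_{\rm GV}(\sigma-\kappa t_j)\Big]\right\},$$
*where an empty minimum is $+\infty$.*

*Proof.* See Appendix A. ∎

## IV. An Upper Bound for the $k$-Round Exponent

**Theorem 2.** *For every $(r_1,r_2)\in\mathcal R$ and $1\le k\le\infty$,*
$$\overline e_k\le(\mu+1)\Big(1-\frac{r_1}{\kappa+1}\Big). \tag{4}$$
*For finite $k$, there are also $0=t_0\le t_1\le\dots\le t_{k+1}=1$ such that*
$$\overline e_k\le(\mu+1)(1-t_{j+1})+\psi(t_{j+1},\sigma-\kappa t_j) \tag{5}$$
*for every $j\in\{0,\dots,k\}$ with $\kappa t_j<\sigma$. Here $\psi$ is either function allowed by Fact 1.*

The proof does not use the restriction on the rounds of transmitter 2.

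### A. Proof of the Upper Bound

Fix a small $\varepsilon$ and a sequence of codes as in Definition 2. Let $n=\lfloor(1+\varepsilon)\mathbb E[T]\rfloor$. All statements concern sufficiently large $n$, and constants in $O(\cdot)$ do not depend on $\varepsilon$.

We first turn the VLC into a block code of length $n$. Transmitter 1 ignores every round after its $k$th. The receiver announces the original decision if $T\le\min\{n,\tau_{1,k+1}\}$, and an erasure otherwise. For $k=\infty$, take $\tau_{1,k+1}=\infty$.

With the same messages and noise, the two systems agree up to time $\tau_{1,k+1}$. Hence the block code makes a wrong decision with probability at most $P_e$. By Markov's inequality, it makes a correct decision with probability at least $\varepsilon/(1+\varepsilon)-o(1)$. We work with this block code from now on.

Regard the four noise symbols and the open indicator as one letter of an alphabet $\mathcal Z$. Call $z\in\mathcal Z^n$ *regular* if $P(z)\ge|\mathcal Z|^{-2n}$ and each interval $I$ has at most $\varepsilon|I|+\varepsilon^2n$ open times. By counting and Hoeffding's inequality, the noise is regular with probability $1-o(1)$.

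**Lemma 1.** *For finite $k$, there are a regular $z$, integers $0=n_0\le\dots\le n_{k+1}=n$, and a set $\mathcal G$ of at least $\varepsilon M_1M_2/(2(n+1)^k)$ message pairs with the following property. Under the noise $z$, each pair in $\mathcal G$ is decoded correctly and has $\min\{\tau_{1,j},n\}=n_j$ for $1\le j\le k$. For $k=\infty$, the same holds without the $n_j$, and with $|\mathcal G|\ge\varepsilon M_1M_2/2$.*

*Proof.* With probability at least $\varepsilon/2$, the noise is regular and the decision is correct. The noise is independent of the messages, so some regular $z$ gives correct decisions for at least $\varepsilon M_1M_2/2$ pairs. For finite $k$, keep those with the most frequent value of $(n_1,\dots,n_k)$. ∎

Distinct pairs in $\mathcal G$ have distinct outputs $y^n$ under $z$, so $\log M_1M_2=O(n)$. The rate conditions give
$$\log_q|\mathcal G|\ge(r_1+r_2-O(\varepsilon))n,\qquad \log_q(|\mathcal G|/M_2)\ge(r_1-O(\varepsilon))n. \tag{6}$$
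Let $g\le2\varepsilon n$ be the number of open times of $z$. Under $z$, a prefix $y^s$ takes at most $q^{(\kappa+1)s}4^g$ values.

**Lemma 2.** *Let $(w_1,w_2)\in\mathcal G$ have output $y^n$, and let $w_1'\ne w_1$. Feed $y^n$ to encoder 1 with each of $w_1$ and $w_1'$. Suppose that, up to time $m$, the control bits agree at all open times and the shared-link inputs differ in at most $d$ positions. Then*
$$-\log P_e\le\Lambda\big[d+(\mu+1)(n-m)+O(\varepsilon)n\big].$$

*Proof.* Alter $z$ so as to cancel the differences between the two input sequences, ignoring the control link at erased times. Under the resulting noise $z'$, the pair $(w_1',w_2)$ produces $y^n$, by induction on time. It is therefore decoded wrongly.

We have changed at most $n$ private noise symbols, $d+n-m$ shared noise symbols, and $\varepsilon(n-m)+\varepsilon^2n$ symbols on control link 1. Changing a symbol of cost $\lambda$ divides the probability by at most $2^\lambda$. Thus
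$$\log\frac{P(z)}{P(z')}\le\Lambda\big[d+(\mu+1)(n-m)+(\mu+1)\varepsilon n\big].$$
Finally, $P_e\ge P(z')/(M_1M_2)$, and $\log(M_1M_2/P(z))=O(n)=\Lambda\,O(\varepsilon^2)n$. ∎

To prove (4), choose a $w_2$ that occurs in at least $|\mathcal G|/M_2$ pairs of $\mathcal G$. By (6), two of these pairs have the same $y^m$ for some $m\ge(r_1/(\kappa+1)-O(\varepsilon))n$. Up to time $m$, they share the outputs, the noise and the inputs of transmitter 2. So Lemma 2 applies with $d=0$. Dividing by $\Lambda\mathbb E[T]$ and taking limits gives (4).

The next lemma produces many messages that have not yet been told apart at a given round.

**Lemma 3.** *Let $k$ be finite and $0\le j\le k$. There are at least $q^{\sigma n-\kappa n_j-O(\varepsilon)n}$ pairs in $\mathcal G$ that have distinct $w_1$, the same $y^{n_j}$, and the same bits $B_1$ at all open times up to $n_{j+1}$.*

*Proof.* Put $s=n_j$. Given $w_1$, $y^s$, and the shared and control outputs after time $s$, the remaining private outputs are determined recursively. The full output determines the pair. Hence at most $q^{n-s}4^g$ pairs of $\mathcal G$ share a value of $(w_1,y^s)$.

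For pairs in $\mathcal G$, the value $(w_1,y^s)$ determines the inputs of transmitter 1 up to time $n_{j+1}$. Label this value by $y^s$ and by its bits $B_1$ at open times up to $n_{j+1}$. There are at most $q^{(\kappa+1)s}8^g$ labels. Some label therefore belongs to at least
$$|\mathcal G|\,q^{-n-\kappa s}\,32^{-g}$$
values, and these have distinct $w_1$. Choose one pair for each value and apply (6). ∎

Choose $\varepsilon\to0$ along a sequence for which $E_k/\Lambda\to\overline e_k$. For each $\varepsilon$, take codes with exponent at least $E_k-1$. Passing to subsequences, assume that $n_j/n\to t_j(\varepsilon)$, and then that $t_j(\varepsilon)\to t_j$.

Suppose $\kappa t_j<\sigma$. For small $\varepsilon$, Lemma 3 gives at least $q^{\rho n}$ pairs, where $\rho=\sigma-\kappa t_j(\varepsilon)-O(\varepsilon)>0$. Apply Fact 1 to their inputs $U$ up to time $n_{j+1}$. We obtain two pairs $(w_1,w_2)$ and $(w_1',w_2')$ whose inputs are at distance at most $(\psi(t_{j+1}(\varepsilon),\rho)+o(1))n$.

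Their outputs have the same prefix $y^{n_j}$ and give the same round times $n_1,\dots,n_k$. Consequently, when $w_1'$ is fed the output of $(w_1,w_2)$, its inputs up to time $n_{j+1}$ are those of its own run. Lemma 2 with $m=n_{j+1}$ yields
$$\frac{E_k-1}{(1+\varepsilon)\Lambda}\le\psi(t_{j+1}(\varepsilon),\rho)+(\mu+1)(1-t_{j+1}(\varepsilon))+O(\varepsilon).$$
Since $\psi$ is continuous, (5) follows. ∎

## V. The Shape of the Bounds

For $\mu=\kappa$, the two bounds meet as $q$ grows. Put $c=\kappa/(\kappa+1)$ and define
$$\ell_k=\max\left\{r_1,\ \min\Big\{\frac{k\sigma}{k-1+c},\ \frac{k\sigma+\kappa}{k+c}\Big\}\right\},\qquad \ell_\infty=r_1,\qquad f_k=\kappa+1-\ell_k .$$
Since $r_1<\kappa+1$ and $\sigma<\kappa$, every $f_k$ is positive.

**Theorem 3.** *Let $\mu=\kappa$. For every $(r_1,r_2)\in\mathcal R$ and $1\le k\le\infty$,*
$$f_k-\frac1{\log q}\le\underline e_k\le\overline e_k\le f_k .$$

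*Proof.* Let $k$ be finite. A number $\ell\ge r_1$ satisfies $\ell\ge\ell_k$ exactly when
$$c\ell+(k-1)(\ell-\sigma)\ge\sigma\qquad\text{or}\qquad c\ell+k(\ell-\sigma)\ge\kappa. \tag{7}$$

For the upper bound, put $\ell=\kappa+1-\overline e_k$. By (4), $\ell\ge r_1>\sigma$. If $c\ell\ge\sigma$, the first inequality in (7) holds. So assume $c\ell<\sigma$. Then $\sigma>0$, and $\ell-\sigma<(1-c)\ell\le c\ell$.

Write $x_j=\kappa t_j$ for the times in Theorem 2. With $\psi(t,\rho)=(t-\rho)^+$, inequality (5) becomes
$$x_{j+1}\le\max\{c\ell,\ x_j+\ell-\sigma\}\qquad\text{whenever }x_j<\sigma .$$
Let $J$ be the first index with $x_J\ge\sigma$. It exists because $x_{k+1}=\kappa>\sigma$. Induction from $x_0=0$ gives $x_J\le c\ell+(J-1)(\ell-\sigma)$. This implies the first inequality in (7) if $J\le k$, and the second if $J=k+1$.

For the lower bound, take $\ell_k<\ell<\kappa+1$, so that one inequality in (7) is strict. Use $t_j=x_j/\kappa$, where $x_{k+1}=\kappa$ and
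$$x_j=\min\{\kappa,\ c\ell+(j-1)(\ell-\sigma)\},\qquad 1\le j\le k.$$
Then $t_1=\ell/(\kappa+1)$, so (3) holds. The first term in Theorem 1 is at least $\kappa+1-\ell-1/q$.

Whenever $x_j\le\sigma$, we have $x_{j+1}-x_j\le\ell-\sigma$. For $j<k$ this is immediate. For $j=k$, the condition $x_k\le\sigma$ means that the strict inequality in (7) is the second one, which gives the claim. By (2), the $j$th term in Theorem 1 is therefore at least
$$\kappa-x_{j+1}+1-(\sigma-x_j)-\frac1{\log q}\ \ge\ \kappa+1-\ell-\frac1{\log q}.$$
Now let $\ell\downarrow\ell_k$.

For $k=\infty$, the upper bound is (4). The lower bound follows because (7) holds at $\ell=r_1$ for all large finite $k$. ∎

**Remark 1.** Substituting $\ell=r_1$ in (7) shows that $f_k=f_\infty$ if and only if
$$k\ge\frac{\min\{r_1,\ \kappa(\kappa+1-r_1)\}}{(\kappa+1)(1-r_2)} .$$
In the limit, the capacity region thus splits into infinitely many cells, in which exactly $1,2,3,\dots$ rounds are needed. The cells accumulate at the face $r_2=1$.

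### A. On the Tightness of the Earlier Bounds

Let $\mu=\kappa$. As $\varepsilon\to0$, we have $D_1/\Lambda\to\kappa+1$. Both $C_1$ and the sum capacity tend to $(\kappa+1)\log q$. Since $D_l\le D_1$, the bounds of [4] satisfy
$$\lim_{\varepsilon\to0}\frac{E^{\rm ub}}\Lambda=f_\infty,\qquad \limsup_{\varepsilon\to0}\frac{E^{\rm lb}}\Lambda\le\kappa+1-r_1-r_2. \tag{8}$$
By Theorem 3, the upper bound is asymptotically exact throughout $\mathcal R$ when $\varepsilon\to0$ and then $q\to\infty$.

**Example 1.** Take $\kappa=\mu=1$ and $(r_1,r_2)=(1,0.9)$. The right side of the second relation in (8) is $0.1$, whereas
$$f_1=\tfrac{11}{15},\quad f_2=\tfrac{22}{25},\quad f_3=\tfrac{33}{35},\quad f_4=\tfrac{44}{45},\quad f_5=f_\infty=1 .$$

**Corollary 1.** *For every $\gamma>0$, there is a MAC with positive transition probabilities and no capacity gain from feedback, and an interior rate pair, at which (1) holds, $E^{\rm lb}\le\gamma E$, and $E\ge(1-\gamma)E^{\rm ub}$.*

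*Proof.* Choose $K$ with $1/(K+1)\le\gamma/2$. As $(r_1,r_2)\to(\kappa,1)$ within $\mathcal R$,
$$f_\infty\to1,\qquad f_k\to\frac{k}{k+c},\qquad \kappa+1-r_1-r_2\to0 .$$
Choose $\kappa=\mu$ large, then the rates near $(\kappa,1)$, then $q$ large, and finally $\varepsilon$ small. Theorem 3 gives $|E_k/E-k/(k+1)|\le\gamma/2$ for all $k\le K$, and (8) gives the claims about $E^{\rm lb}$ and $E^{\rm ub}$. For $k>K$ we have $E_K\le E_k\le E$, so both $E_k/E$ and $k/(k+1)$ lie in $[1-\gamma,1]$. ∎

### B. Fixed Alphabets

The number of rounds needed cannot be bounded in terms of the alphabet sizes either. For $q=2$ and $\kappa=1$, the input alphabets have sizes 8 and 4, and the output alphabet has size 20.

**Theorem 4.** *Let $q=2$, $\kappa=1$ and $r_1=r_2=1-\mu^{-2}/2$. For each fixed $k\ge1$, as $\mu\to\infty$, both $\frac12-\underline e_k$ and $\frac12-\overline e_k$ equal $\mu^{-1+2^{-k}+o(1)}$. Consequently, for every $K$, some channel of the family with these alphabets has $E_1<E_2<\dots<E_K$ at an interior rate pair.*

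*Proof.* See Appendix B. ∎

## VI. Conclusion

One feedback round attains Burnashev's exponent on a point-to-point channel. With two users, a limit of $k$ rounds can cost a fraction arbitrarily close to $1/(k+1)$ of the exponent, even when feedback is useless for capacity. A scheme that is optimal for all MACs must therefore allow an unbounded number of rounds. We leave open whether one finite MAC without a feedback capacity gain can have $E_k<E$ for every $k$.

## Appendix A: Proof of Theorem 1

Fix $\eta>0$ such that $3\eta<1-r_2$, $3\eta<(\kappa+1)t_1-r_1$, and $6\eta<\kappa t_j-\sigma$ for every $j$ with $\kappa t_j>\sigma$. Call a word *light* if it has at most $2\varepsilon^3n$ nonzero symbols. Take $\varepsilon$ so small that there are at most $q^{\eta n}$ light words of any given length up to $n$, over either $\mathbb F_q$ or $\mathbb F_q^\kappa$.

**Choice of the codes.** Choose the following independently and uniformly:

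- The linear maps $G_{\rm p}$ and $G_{\rm s}$, with domain $\mathbb F_q^{\lfloor(r_1+\eta)n\rfloor}$.
- A matrix $H_1$ with $\lfloor(1-r_2-3\eta)n\rfloor$ rows and $n_1$ columns.
- A matrix $H_2$ with $\lfloor2\eta n\rfloor$ rows and $n$ columns.

Let $\mathcal V$ consist of the words of $\ker H_2$ whose first $n_1$ symbols lie in $\ker H_1$. Then $|\mathcal V|\ge q^{(r_2+\eta)n}$.

Say that a vector $\Delta\ne0$ *survives to $n_j$* if the first $n_j$ symbols of $G_{\rm p}\Delta$ form a light word, and the first $n_1$ symbols of $G_{\rm s}\Delta$ form a light word plus a word of $\ker H_1$.

**Lemma 4.** *With probability tending to one as $n\to\infty$, the following hold for $1\le j\le k+1$.*

1. *If $\kappa t_j>\sigma$, no vector survives to $n_j$.*
2. *If $\kappa t_j\le\sigma$ and $\Delta$ survives to $n_j$, then $G_{\rm s}\Delta$ has weight at least $\delta_jn$, where $\delta_j=\delta_{\rm GV}(\sigma-\kappa t_j+7\eta)$.*
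3. *The code $\mathcal V$ has no nonzero light word.*
4. *For at least half of the vectors $w_1$, the word $G_{\rm s}w_1$ has at least $(1-1/q)(n-n_1)-\eta n$ nonzero symbols after position $n_1$.*

*Proof.* Fix $\Delta\ne0$ and a set $\mathcal S\subseteq\mathbb F_q^n$. The words $G_{\rm p}\Delta$ and $G_{\rm s}\Delta$ are independent and uniform. The first survival condition has probability at most $q^{\eta n-\kappa n_j}$.

The length-$n_1$ prefix of $G_{\rm s}\Delta$ is light with probability at most $q^{\eta n-n_1}$. If it is not light, subtracting any light word leaves a nonzero word. In that case, given $G_{\rm s}\Delta$, the second survival condition has probability at most $q^{\eta n-(1-r_2-3\eta)n+1}$.

The expected number of survivors with $G_{\rm s}\Delta\in\mathcal S$ is thus at most a constant times
$$q^{n(r_1-\kappa t_j-t_1+3\eta)}+q^{n(\sigma-\kappa t_j+6\eta)}\,\frac{|\mathcal S|}{q^n}.$$
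The first term tends to zero by the choice of $\eta$. For claim 1, take $\mathcal S=\mathbb F_q^n$. For claim 2, let $\mathcal S$ be the set of words of weight less than $\delta_jn$. The second term is then at most $q^{-\eta n}$.

For claim 3, the expected number of nonzero light words in $\ker H_2$ is at most $q^{1-\eta n}$. For claim 4, each $w_1\ne0$ violates the condition with the same probability $o(1)$, so Markov's inequality applies. ∎

Fix codes with these properties, and use the vectors of claim 4 as the messages of user 1.

The receiver finds at most one pair. Two pairs with different $w_1$ would give a vector surviving to $n_{k+1}=n$, which contradicts claim 1 because $\kappa>\sigma$. Two pairs with the same $w_1$ would contradict claim 3.

**Expected length and rounds.** For small $\varepsilon$, each noise symbol is nonzero with probability less than $\varepsilon^3/2$. Hence, with probability $1-o(1)$, every link has at most $\varepsilon^3n$ nonzero noise symbols in the block, and the condition on open times holds. On this event all tests are passed and the correct pair is accepted, whatever the messages are.

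It follows that $\mathbb E[T]=(1+\varepsilon+o(1))n$. The limiting rates are at least $(r_i+\eta)(\log q)/(1+\varepsilon)$, which exceeds $R_i$ for small $\varepsilon$. Before the end of the first block, transmitter 1 uses at most $k$ rounds and transmitter 2 uses one. The round condition of Definition 2 therefore holds.

**Error probability.** Define the cost of a block as the sum of the costs of its nonzero noise symbols on the shared and control links. There are $(4q)^{n'}$ noise patterns on these links, and one of cost at least $x$ has probability at most $2^{-x}$. Hence
$$P(\text{cost}\ge x)\le(4q)^{n'}2^{-x}. \tag{9}$$
If a transmitter sends the control bit 1 throughout an interval $I$ and the block is accepted, then at least $\varepsilon|I|-2\varepsilon^3n$ of its control bits were flipped. Suppose a wrong pair is accepted. There are three cases.

*Case 1: $\hat v\ne v$.* Transmitter 2 sent ones throughout Stage 2. The cost is at least $\Lambda n(1-2\varepsilon)/\varepsilon$, which exceeds $(\mu+1)\Lambda n$ for small $\varepsilon$.

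*Case 2: $\hat v=v$ and test 1 failed.* After time $n_1$, transmitter 1 sent $B_1=1$ and $U=0$. On $(n_1,n]$, the shared noise is $Y_{\rm s}-v$, which is close to $G_{\rm s}\hat w_1$. By claim 4, the cost is at least
$$\Lambda n\big[(\mu+1-1/q)(1-t_1)-\eta-O(\varepsilon)\big].$$

*Case 3: $\hat v=v$ and test 1 was passed.* Let $j\le k$ be the largest index such that tests $1,\dots,j$ were all passed. Comparing test $j$ with the receiver's conditions shows that $\Delta=\hat w_1-w_1\ne0$ survives to $n_j$. Thus $\kappa t_j\le\sigma$, and $G_{\rm s}\Delta$ has weight at least $\delta_jn$. The shared noise is close to $G_{\rm s}\Delta$. Moreover, transmitter 1 sent $B_1=1$ on $(n_{j+1},n]$, an interval that is empty when $j=k$. The cost is at least
$$\Lambda n\big[\mu(1-t_{j+1})+\delta_j-O(\varepsilon)\big].$$

Apply (9) with the smallest of these costs. Retransmissions multiply the error probability by $1+o(1)$. The factor $(4q)^{n'}$ changes the exponent by $O(1)$, which is negligible compared with $\Lambda$. Letting $n\to\infty$, then $\varepsilon\to0$, and then $\eta\to0$ proves the theorem. ∎

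## Appendix B: Proof of Theorem 4

Here $\sigma=1-\mu^{-2}$. Write $u_j=1-t_j$, so that $\sigma-t_j=u_j-\mu^{-2}$.

For the lower bound, let $\mu>2$ and choose $u_j=\mu^{-2+2^{1-j}}$ for $1\le j\le k$. Then (3) holds, and the first term in Theorem 1 is at least 1. By (2), the $j$th term is at least $\mu u_{j+1}+\frac12-\sqrt{u_j}$. Since $\mu u_{j+1}=\sqrt{u_j}$ for $j<k$ and $u_{k+1}=0$,
$$\underline e_k\ge\tfrac12-\mu^{-1+2^{-k}}. \tag{10}$$

For the upper bound, fix $\alpha>\frac12$ with $\alpha+\dots+\alpha^k<1$. Since $h(x)=O(x^{1/(2\alpha)})$, there is $b>0$ such that $\delta_{\rm LP}(\rho)\le\frac12-b\rho^\alpha$ on $[0,1]$. Define
$$a_0=1,\qquad (\mu+1)a_{j+1}=\tfrac b2\,(a_j/2)^\alpha .$$
Then $a_j=\Theta(\mu^{-(1+\alpha+\dots+\alpha^{j-1})})$ for $1\le j\le k+1$. For large $\mu$, we therefore have $a_0>\dots>a_{k+1}$ and $a_k\ge2\mu^{-2}$.

Suppose that $\frac12-\overline e_k\le(\mu+1)a_{k+1}$, and take the times given by Theorem 2. If $u_j\ge a_j$ for some $j\le k$, then $\sigma-t_j\ge a_j/2>0$, and (5) gives
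$$(\mu+1)u_{j+1}\ge b(a_j/2)^\alpha-\big(\tfrac12-\overline e_k\big)\ge(\mu+1)(2a_{j+1}-a_{k+1})\ge(\mu+1)a_{j+1}.$$
Starting from $u_0=a_0=1$, we reach $u_{k+1}>0$, which contradicts $t_{k+1}=1$. Therefore
$$\tfrac12-\overline e_k>(\mu+1)a_{k+1}=\Theta\big(\mu^{-(\alpha+\dots+\alpha^k)}\big).$$
As $\alpha\downarrow\frac12$, the sum in the exponent tends to $1-2^{-k}$. Together with (10), this proves the first claim.

Given $K$, a large $\mu$ now gives $\overline e_k<\underline e_{k+1}$ for all $k<K$. For this $\mu$, every sufficiently small $\varepsilon$ gives $E_1<\dots<E_K$. ∎
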